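# Approximating the most probable translation: a classification of transducer topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic transducer can produce one translation along many paths, and this makes decoding difficult. Casacuberta and de la Higuera proved that finding the most probable translation is **NP**-hard, and asked whether it can be approximated within a constant factor. We answer this question for every transducer topology. Exactly four behaviours occur: polynomial time; **NP**-hardness with a fully polynomial time approximation scheme; approximability within a polynomial factor but not within some smaller one; and **NP**-hardness within $2^{n^{1-\epsilon}}$, where $n$ is the input length. Three elementary properties of states, testable in polynomial time, determine the case. Each lower bound holds for one fixed transducer. For individual transducers, no effective classification exists unless **P** = **NP**.

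**Keywords:** stochastic translations, finite-state transducers, decoding, approximation algorithms, computational complexity.

## 1 Introduction

Finite-state models for speech recognition, translation and sequence annotation are usually built in two stages. A designer first chooses a *topology*, which says what may be written at each step. The probabilities, and often additional hidden states, are then learnt. Decoding should return the output of greatest total probability, but in practice one often settles for the output of the best path. It would be useful to know at the first stage how well the eventual model can be decoded.

When the model is part of the instance, exact decoding is **NP**-hard [2, 8, 17], although algorithms polynomial in the inverse of the optimal probability exist [10]. Casacuberta and de la Higuera [2] also proved **APX**-hardness, and closed by asking about membership in **APX**. For unrestricted models, a negative answer follows from the reduction from *Clique* of Lyngsø and Pedersen [13].

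For fixed models, several examples are known. Brejová, Brown and Vinař [1] constructed a hidden Markov model whose most probable annotation is **NP**-hard to find, and gave a sufficient condition for tractability. Another fixed hard model appears in [14]. The closest work is that of Kimelfeld and Ré [11] on transducers applied to Markov sequences. They exhibited a fixed erasing transducer whose best output is hard to approximate within $2^{n^{1-\epsilon}}$. For the extraction of a substring, they obtained polynomial upper and lower bounds on the ratio.

These examples do not say which other topologies are hard, or whether other degrees of difficulty occur. We give a complete classification. The obstacle to approximation turns out to be uncertainty about *when* the informative part of the output is written. Without that uncertainty there is an approximation scheme, even if each translation has exponentially many paths. If the uncertainty can build up before the informative part and be absorbed after it, a polynomial factor is lost. If it can be renewed inside that part, the loss is almost exponential.

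## 2 The Most Probable Translation Problem

We use the model of [2]. The empty word is $\lambda$.

**Definition 1:** A *Stochastic Regular Syntax-Directed Translation Scheme*, or *scheme*, is a tuple $E=\langle N,\Sigma,\Delta,R,S,P\rangle$. Its rules have the form $A\to aB,\omega B$ or $A\to a,\omega$, with non-terminals $A,B\in N$, an input symbol $a\in\Sigma$ and an output $\omega\in\Delta^*$. The rules of each non-terminal have positive rational probabilities, given by $P$, that sum to 1. We write $pr_E(x,y)$ for the total probability of the derivations from $S$ that read $x$ and write $y$.

Each scheme defines its own problem.

**Problem** *Maximum Probability of a Translation*, $MaxPT(E)$.
**Instance** A string $x\in\Sigma^n$.
**Solution** A string $y\in\Delta^*$.
**Measure** $pr_E(x,y)$.

An algorithm has *ratio* $r(n)$ if the measure of its answer is at least the optimum divided by $r(n)$. An *FPTAS* achieves ratio $1+\epsilon$ in time polynomial in the instance size and $1/\epsilon$. The problem is ***NP**-hard within* $r(n)$ if estimating the optimum within that factor is **NP**-hard. Since $pr_E(x,y)$ is computable in polynomial time, this excludes ratio $r(n)$ unless **P** = **NP**.

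**Definition 2:** A *topology* $H$ is a grammar with axiom $S$, rules $A\to\omega B$ or $A\to\omega$, and no useless non-terminals. A scheme *follows* $H$ if some map from its non-terminals to those of $H$ preserves the axiom and sends every rule, with its input symbol erased, to a rule of $H$.

We view $H$ as a graph. Its states are the non-terminals and a final state $F$, and its edges are the rules. A path $\pi$ has an output $out(\pi)$ and a length $|\pi|$, its number of edges. Cycles need not be simple. Put

$$D(A,u,B)=\{|\pi| : \pi \text{ goes from } A \text{ to } B \text{ and } out(\pi)=u\}.$$

**Definition 3:** A state $A$ is

- *rich* if two cycles at $A$ have outputs that do not commute;
- *left-loose* if $\sup_u|D(S,u,A)|=\infty$, *right-loose* if $\sup_v|D(A,v,F)|=\infty$, and *floating* if it is both;
- *elastic* if two cycles at $A$ have the same output and different lengths.

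Repeating the two cycles shows that an elastic state is floating.

**Theorem 1:** Every topology $H$ falls under exactly one of the following cases, and the case can be determined in polynomial time.

| | Condition on $H$ | For every $E$ following $H$, $MaxPT(E)$ has | For some fixed $E$ following $H$, $MaxPT(E)$ is |
|---|---|---|---|
| (a) | no rich state | an exact polynomial algorithm | |
| (b) | rich states, none floating | an FPTAS | **NP**-hard |
| (c) | rich floating states, none elastic | a polynomial algorithm of ratio $n^{O(1)}$ | **NP**-hard within $n^c$, for some $c>0$ |
| (d) | a rich elastic state | a polynomial algorithm of ratio $2^{O(n)}$ | **NP**-hard within $2^{n^{1-\epsilon}}$, for all $\epsilon>0$ |

In case (d) the hard scheme needs no non-terminals other than those of $H$.

The algorithms remain polynomial when the input alphabet and the probabilities are part of the instance, provided $H$ is fixed and the number of non-terminals is bounded.

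**Example 1.** Table 1 shows how small changes move a topology from one case to another. Labelled hidden Markov models, which write one label per step, fall under (a) or (b). The topology of connectionist temporal classification [9] with at least two labels falls under (d).

Table 1: Some topologies and their cases.

| Rules | Case |
|---|---|
| $S\to S,\ S\to aS,\ S\to\lambda$ | (a) |
| $S\to aS,\ S\to bS,\ S\to\lambda$ | (b) |
| $S\to S,\ S\to A,\ A\to aA,\ A\to bA,\ A\to\lambda$ | (b) |
| $S\to S,\ S\to A,\ A\to aA,\ A\to bA,\ A\to B,\ B\to B,\ B\to\lambda$ | (c) |
| $S\to aS,\ S\to A,\ A\to aaA,\ A\to bbA,\ A\to B,\ B\to aB,\ B\to\lambda$ | (c) |
| $S\to aS,\ S\to aaS,\ S\to bS,\ S\to\lambda$ | (d) |

We use four standard facts about words [12]:

- Pairwise commuting words are powers of one word.
- A non-empty word and its positive powers have the same primitive root.
- A primitive word $\rho$ occurs in $\rho\rho\rho\cdots$ only at offsets divisible by $|\rho|$.
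- A word with periods $p,q$ and length at least $p+q$ has period $\gcd(p,q)$ (Fine and Wilf).

We write $cl(G)$ for the clique number of a graph $G$. On graphs with $g$ vertices, estimating $cl(G)$ within $g^{1/2}$ is **NP**-hard [20].

The next lemma lets us describe schemes by unnormalised weights.

**Lemma 1:** Let a finite automaton with non-negative rational weights read pairs (input symbol, edge of $H$), and let $W(x,\pi)$ be its value. There are a scheme $E$ following $H$ and a rational $\theta>0$ such that, for every non-empty $x$ over the input symbols of the automaton,

$$pr_E(x,y)=\theta^{|x|}\sum_\pi W(x,\pi).$$

The sum is over the paths from $S$ to $F$ of length $|x|$ and output $y$. If $W$ is a product of weights attached to the pairs, $E$ has the same non-terminals as $H$.

**Proof of Lemma 1:** Assume the automaton has one initial state, of weight 1; in the last case it needs no other state. Take its product with $H$, and absorb the final weights into the rules entering $F$. Multiply all rule weights by a $\theta$ small enough that the total at each non-terminal is below 1. Give the remainder to a rule that reads a spare input symbol and follows the first edge of a shortest path to $F$. ▽

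## 3 Exact and Approximate Algorithms

Erasing input symbols and useless non-terminals from a scheme gives its *own* topology. The map in Definition 2 preserves the outputs and lengths of paths. It therefore sends rich, floating and elastic states to states of the same kind, and for upper bounds we may assume that $H$ is the scheme's own topology.

The input $x$ gives each edge $e$ a weight $w_t(e)\in[0,1]$ at step $t$. We must maximise

$$f(y)=\sum_{e_1\cdots e_n}\ \prod_{t=1}^n w_t(e_t),$$

where the sum is over the paths from $S$ to $F$ with output $y$. Let $\ell\ge1$ bound the output length of an edge.

**Lemma 2:** The paths of length at most $n$ that avoid rich states have $n^{O(1)}$ different outputs.

**Proof of Lemma 2:** If $A$ is not rich, all cycles at $A$ write powers of one word. A path that starts at $A$ and stays in its strongly connected component extends to such a cycle. Its output is thus determined by its number of letters. A path crosses a bounded number of components. ▽

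If $A$ is rich, with witnessing cycles $c,c'$, we call $c_0=cc'$ and $c_1=c'c$ its *bit cycles*. They have equal lengths, and their outputs are different words of equal length.

**Theorem 2:** If $H$ has no rich state, $MaxPT(E)$ is solvable in polynomial time for every $E$ following $H$. Otherwise it is **NP**-hard for some such $E$.

**Proof of Theorem 2:** In the first case, compute step by step the outputs of the paths from $S$ to each state. By Lemma 2 these sets have polynomial size, so $f$ can be evaluated on every candidate.

In the second case we reduce from *Partition* [6], with positive integers $a_1,\dots,a_r$ in binary. Paths go from $S$ to a rich state $A$ in a fixed way, take one bit cycle per input slot of $|c_0|$ steps, and go to $F$ in a fixed way. For each $i$ the input has one slot in which the path freely chooses $c_{b_i}$. It then has one slot per digit of $a_i$, most significant first, in which the path must take $c_0$. Different choices give different outputs.

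A fixed weighted automaton computes $\sum_{b_i=0}a_i$: it guesses a digit 1 in a number with $b_i=0$, and doubles its weight at each later digit of that number. Another computes $\sum_{b_i=1}a_i$. Apply Lemma 1 to their product. Its maximum is $(\sum_i a_i/2)^2$ exactly when a partition exists. ▽

We now construct the approximation scheme. It discards approximately dominated partial solutions, as in the construction of approximate Pareto sets [15], which was applied to automata of bounded ambiguity in [5]. The difficulty here is that the vectors to be compared have dimension growing with $n$.

Suppose that no state is both rich and floating. A *configuration* $(t,e,j)$ says that the last letter written is the $j$-th letter of edge $e$, used at step $t$. There is also an initial configuration.

Let $\mathbf a_u$ give the total weight of reaching each configuration while writing $u$. Let $\mathbf b_v$ give the total weight of continuing from it to $F$ at step $n$ while writing $v$. Then

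$$f(uv)=\langle\mathbf a_u,\mathbf b_v\rangle,\qquad \mathbf a_{ua}=\mathbf a_uM_a\quad(a\in\Delta).$$

The non-negative matrices $M_a$ are computed in polynomial time by summing over intervening edges of empty output.

A configuration whose edge goes from $A$ to $B$ is

- *early* if $A$ is not left-loose;
- *late* if it is not early and $B$ is not right-loose;
- *middle* otherwise.

The initial configuration is early. Left-looseness passes to successors and right-looseness to predecessors. Hence every path meets early, middle and late configurations in that order, and between two middle configurations it visits only floating states.

By Definition 3 there is a constant $b$ such that every $\mathbf a_u$ has at most $b$ non-zero early entries, and every $\mathbf b_v$ has at most $b$ non-zero late entries.

For $0<\epsilon\le1$, put $\delta=\epsilon/(2\ell n)$ and $U_0=\{\lambda\}$. For $i=0,\dots,\ell n-1$, do the following.

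- For each set $T$ of at most $b$ late configurations, scan the strings $u\in U_i\Delta$. Keep $u$ unless a string $\tilde u$ already kept in this scan satisfies $(1+\delta)\mathbf a_{\tilde u}\ge\mathbf a_u$ on $T$ and on all early and middle configurations.
- Let $U_{i+1}$ consist of the strings kept for at least one $T$.

Return the best string in $\bigcup_iU_i$.

**Theorem 3:** If no state of $H$ is both rich and floating, this algorithm is an FPTAS.

**Proof of Theorem 3:** Let $y$ be optimal, and let $v_i$ be what remains of $y$ after $i$ letters. Given $u\in U_i$, extend it by the next letter of $y$, and take for $T$ the late support of $\mathbf b_{v_{i+1}}$. The scan for $T$ keeps some $\tilde u$ with $(1+\delta)f(\tilde uv_{i+1})\ge f(uv_i)$. By induction the ratio is at most $(1+\delta)^{\ell n}\le1+\epsilon$.

It remains to bound the number of strings kept in one scan. Let $Z$ contain $\lambda$ and all factors of outputs of paths of length at most $n$ through floating states. By Lemma 2, $|Z|=n^{O(1)}$.

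Write $u=u'z$, where $z$ is the shortest suffix of $u$ outside $Z$, or $z=u$ if there is none. There are at most $(|\Delta|+1)|Z|$ possibilities for $z$.

A path whose configuration after $u$ is early or middle must have had an early configuration after $u'$. This is clear if $u'=\lambda$. Otherwise, a middle configuration after $u'$ would force $z\in Z$. So the early and middle entries of $\mathbf a_u$ are a non-negative linear function, depending only on $z$, of the early entries of $\mathbf a_{u'}$.

Give $u$ a key with three parts:

- the word $z$;
- the positions and values of the non-zero early entries of $\mathbf a_{u'}$;
- the entries of $\mathbf a_u$ on $T$.

In the key, non-zero values are rounded down to powers of $1+\delta$. Two strings with the same key are within a factor $1+\delta$ on every coordinate tested, so at most one of them is kept.

The logarithms of the non-zero entries are bounded in absolute value by a polynomial in the instance size, and a key contains at most $2b$ entries. The number of keys is therefore polynomial in the instance size and $1/\delta$. There are $n^{O(1)}$ sets $T$. ▽

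This proof applies to any finite labelled graph with a designated start and end.

**Theorem 4:** If no state of $H$ is both rich and elastic, ratio $n^{O(1)}$ can be achieved in polynomial time.

**Proof of Theorem 4:** Consider a strongly connected component containing a rich state $A$. For any $B,C$ in it we have $|D(B,u,C)|\le1$, since otherwise paths from $A$ to $B$ and from $C$ to $A$ would make $A$ elastic. Thus no component, taken by itself with any start and end, has a rich floating state. Theorem 3 applies to each of them.

The *itinerary* of a path lists the edges by which it changes component and the steps at which it uses them. There are $n^{O(1)}$ itineraries. For each one, solve the problem on every segment within a factor 2, and concatenate the answers with the outputs of the connecting edges. Return the best string obtained.

To bound the ratio, group the paths writing an optimal $y$ by their itinerary and by the positions in $y$ at which the segments begin. There are $n^{O(1)}$ groups. The weight of a group is the product of the weights of its connecting edges and of one output for each segment. Our answer for that itinerary has at least $2^{-|N|-1}$ times this weight. ▽

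## 4 Rich Floating States

The reduction in [2] gives each clause its own branch of the grammar. A fixed scheme cannot do so. We replace the branches by different *arrival times* at one state, and must first show that every loose state provides such times in a controlled way.

Cut each edge into pieces that write at most one letter. The first piece has length 1 and the others have length 0, so paths between original states keep their lengths.

**Definition 4:** A *switch* from $B$ to $C$ in the subdivided graph is a triple $(\beta,\tau,\gamma)$ of possibly empty paths with the same output, where $\beta$ is a cycle at $B$, $\tau$ goes from $B$ to $C$, and $\gamma$ is a cycle at $C$. It *precedes* $A$ if $A$ is reachable from $C$. The state $A$ has *drift* if $|\tau|-|\beta|$ takes infinitely many values on the switches preceding $A$.

Switches are a variant of Weber's patterns for infinitely valued transducers [19]. We prove the form that we need.

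**Lemma 3:** A left-loose state has drift.

**Proof of Lemma 3:** Suppose that $\bigl||\tau|-|\beta|\bigr|\le b$ for all switches preceding $A$. Let $Q$ be the set of vertices from which $A$ is reachable. No non-empty cycle in $Q$ has empty output, since its powers could serve as $\tau$ with $\beta,\gamma$ empty. So $D(p,w,q)$ is finite for $p,q\in Q$ and $|w|\le1$.

Map each $w\in\Delta^+$ to the relation on $Q$ of being joined by a path with output $w$. This is a morphism into a finite semigroup. By Simon's theorem [18], every word has a factorisation tree of bounded height of the following kind. The leaves are letters, and each inner node is the product either of two children or of children that all have the same idempotent image.

We bound $|D(p,w,q)|$ by induction on the height. The step is immediate for a node with at most $2|Q|$ children.

Otherwise let $w=w_1\cdots w_r$ with $r>2|Q|$, and let a path visit $p_0,\dots,p_r$ at the boundaries. Some vertex $B=p_i$ is repeated among the first $|Q|+1$ of these, and some $C=p_j$ among the last $|Q|+1$. All non-empty products of consecutive children have the same image. Hence $w_{i+1}\cdots w_j$ labels cycles at both $B$ and $C$, and

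$$|D(B,w_{i+1}\cdots w_j,C)|\le2b+1.$$

The rest of the path reads at most $2|Q|$ children. There are boundedly many choices for $i$, $j$ and the boundary vertices of those children, so the induction hypothesis bounds the number of total lengths. Thus $A$ is not left-loose. ▽

The switches from $B$ to $C$ are given by the paths from $(B,B,C)$ to $(B,C,C)$ in a *product graph*. In one move, either one coordinate takes a piece with empty output, or all three take pieces writing the same letter. The *cost* of a move is its length in the second coordinate minus its length in the first. Drift means that, for some $B$ and some $C$ from which $A$ is reachable, such a path can include a cycle of non-zero cost.

A *guide* is a regular language of words over pairs (input symbol, edge of $H$). An input $x$, continued by blanks, *permits* a path $\pi$ from $S$ to $A$ if $(x_1\cdots x_{|\pi|},\pi)$ belongs to the guide.

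**Lemma 4:** Suppose that $A$ has drift. There are integers $d,\kappa\ge1$ such that, for every $M\ge1$, there exist a guide and a set $\Phi$ of at most $\kappa M^2$ words with the following property. Given $K$, one can compute in time polynomial in $K$ an input $x$ and an integer $t_0$ such that:

1. for some word $u$ and each $j=1,\dots,K$, a permitted path has output $u$ and length $t_0+jd$;
2. distinct permitted paths differ in output or in length;
3. every factor of length $M$ of the output of a permitted path belongs to $\Phi$.

In particular, $A$ is left-loose.

**Proof of Lemma 4:** For a switch from $B$ to $C$, fix paths $\sigma$ from $S$ to $B$ and $\sigma'$ from $C$ to $A$, with outputs $s$ and $s'$.

*Case 1: some switch preceding $A$ has $|\beta|\ne|\gamma|$.* Let $w$ be its output.

If $w\ne\lambda$, permit all paths $\sigma\beta^i\tau\gamma^{i'}\sigma'$, whatever the input. Those with $i+i'=K-1$ give property 1. The output determines $i+i'$, and the length then determines $i$, which gives property 2.

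If $w=\lambda$, choose one of $\beta,\gamma$ with positive length and allow only that cycle. Properties 1 and 2 are then immediate.

In both situations, a factor of length $M$ occurs in some $sw^is'$ with $i\le M+1$. This gives property 3.

*Case 2: every switch preceding $A$ has $|\beta|=|\gamma|$.* At a vertex from which $A$ is reachable, two cycles $c,c'$ with the same output then have the same length, because $(c,c,c')$ is a switch. In particular, non-empty cycles there have non-empty outputs.

Pump a cycle of non-zero cost $d_0$ in the product graph. This gives switches $(\beta_k,\tau_k,\gamma_k)$ from some $B$ to some $C$, with outputs $w_k=v_1v_2^kv_3$, where $v_2\ne\lambda$ and

$$|\beta_k|=|\gamma_k|,\qquad |\tau_k|-|\beta_k|=\text{constant}+kd_0.$$

Put $d=|d_0|$. Eilenberg's cross-section theorem [4] states that, given a morphism of free monoids, every regular language has a regular subset mapped bijectively onto the image of the language. Let $\mathcal C$ be such a subset of $\{\gamma_k:k\ge M\}^*$ for the morphism $out$.

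Form a list $k_1,\dots,k_r$ containing $M+1,\dots,M+K$ in order, separated by runs of the value $M$. If $k_i=M+j$, put

$$\eta_j=\sigma\beta_{k_1}\cdots\beta_{k_{i-1}}\tau_{k_i}.$$

The paths $\eta_j$ share a trunk and leave it by the branches $\tau_{M+j}$. With runs of length $O(M+K)$, different branches occupy disjoint sets of steps.

The symbol $x_t$ lists the pieces used at step $t$ by the trunk and by the branch, if there is one, and marks where that branch begins or ends. This is a bounded amount of information. One guide can therefore permit exactly the paths $\eta_j\gamma\sigma'$ with $1\le j\le K$ and $\gamma\in\mathcal C$.

For each $j$, some permitted path through $\eta_j$ writes $u=sw_{k_1}\cdots w_{k_r}s'$.

Now suppose that $\eta_j\gamma\sigma'$ and $\eta_{j'}\gamma'\sigma'$ have the same output. If $j=j'$, then $\gamma=\gamma'$ by the choice of $\mathcal C$. If $j<j'$, with list positions $i<i'$, then $\gamma$ has the same output as $\gamma_{k_{i+1}}\cdots\gamma_{k_{i'}}\gamma'$, and hence the same length. The lengths of the two permitted paths then differ by $(j'-j)d_0$. This proves properties 1 and 2.

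Finally, every exponent is at least $M$. Each factor of length $M$ therefore occurs in $sw_{M+1}w_{M+1}s'$, which proves property 3. ▽

Now let $A$ be rich and floating. Apply Lemma 4 to $H$, and also to $H$ with its edges and outputs reversed. The second application gives a guide for paths from $A$ to $F$, aligned with the end of the input, with parameters $d'$, $t_0'$ and a set of factors $\Phi'$.

Take $M=r\,|out(c_0)|$. The products of $r$ bit cycles have $2^r$ different outputs of length $M$, while $|\Phi|+|\Phi'|=O(r^2)$. For a large fixed $r$, some such product $\zeta$ has its output outside $\Phi\cup\Phi'$. It will serve as a delimiter.

Let $G$ be a graph on $\{1,\dots,g\}$. As in [13], say that $z\in\{0,1\}^g$ *satisfies* $j$ if $z_j=1$ and $z_i=0$ for all non-neighbours $i\ne j$ of $j$. The vertices satisfied by any $z$ form a clique, and the indicator of a clique satisfies all its vertices.

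Put $m=(2r+g)|c_0|$ and $L=mdd'$, and use $K=gL$ in both applications of Lemma 4. Construct an input of length

$$n=t_0+t_0'+(g+1)L+m$$

with three tracks:

- The first is the input for the left guide.
- The second marks $g$ disjoint windows. Window $j$ consists of the $m$ steps following step $t_0+jL$. It prescribes the paths $\zeta c_{z_1}\cdots c_{z_g}\zeta$ such that $z$ satisfies $j$, by declaring each bit to be 0, 1 or free.
- The third is the input for the right guide.

A fixed weighted automaton counts the ways of cutting a path into a part permitted by the left guide, a part filling one window as prescribed, and a part permitted by the right guide. It is the concatenation of three deterministic automata. Let $E$ be the scheme given by Lemma 1.

**Theorem 5:** If $H$ has a rich floating state, this scheme has $MaxPT(E)$ **NP**-hard within $n^c$ for some $c>0$.

**Proof of Theorem 5:** Let $f(y)=\theta^{-n}pr_E(x,y)$, the number of triples of parts that together write $y$.

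Let $z$ be the indicator of a largest clique. By property 1, there are words $u,v$ such that every window can be reached while writing $u$, and left for $F$ at step $n$ while writing $v$. Hence the word $u\,out(\zeta c_{z_1}\cdots c_{z_g}\zeta)\,v$ has weight at least $cl(G)$.

Conversely, fix $y$ and consider a triple whose outer parts write $u$ and $v$. By property 3, $out(\zeta)$ is not a factor of $u$. Its first occurrence in $y$ thus ends at one of the positions $|u|+1,\dots,|u|+M$. This leaves at most $M$ choices for $u$, and symmetrically at most $M$ for $v$.

These choices determine $z$, which satisfies at most $cl(G)$ vertices. For each corresponding window, property 2 allows at most one left part and one right part. Therefore

$$cl(G)\le\max_yf(y)\le M^2\,cl(G).$$

As $M$ is constant and $n=g^{O(1)}$, the result follows from [20]. ▽

## 5 Rich Elastic States

Let $A$ be rich and elastic. This time we add no non-terminals, so an input symbol is just an assignment of weights to the edges of $H$.

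The *overlay* of two cycles at $A$ of equal length allows, at step $t$, the $t$-th edge of either. Whenever the cycles are in the same state at the same step, a path can cross from one to the other. The construction must control these unwanted paths.

Take two cycles at $A$ with the same output and different lengths. By appending a further cycle to both, we may assume that the output is non-empty. Let $\rho$ be its primitive root. Since $A$ is rich, a third cycle has its output outside $\rho^*$. Suitable powers of the three give cycles $\pi_0,\pi_1,\pi_2$ of equal length, such that $\pi_0$ and $\pi_1$ write different positive powers of $\rho$, and $out(\pi_2)\notin\rho^*$.

Cut $\pi_0$ and $\pi_2$ into sections at all steps where they are in the same state. We claim that substituting some single section of $\pi_2$ into $\pi_0$ gives a cycle $\pi_3$ with $out(\pi_3)\notin\rho^*$.

To see this, use the cyclic automaton with $|\rho|$ states that accepts $\rho^*$. If every single substitution were accepted, each section of $\pi_2$ would join the same two states of this automaton as the corresponding section of $\pi_0$. Then $out(\pi_2)$ would be accepted too, which proves the claim. The overlay of $\pi_0$ and $\pi_3$ contains only these two paths.

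Define four fixed input words, called *blocks*:

- $[0]$ allows only $\pi_0$, with weight 1.
- $[1]$ allows only $\pi_3$, with weight 1.
- $[*]$ is the overlay of $\pi_0$ and $\pi_3$, each with weight 1.
- $[?]$ is the overlay of $\pi_0$ and $\pi_1$. At each step the edge of $\pi_0$ has weight 1, and the other edge, if different, has a small positive rational weight.

Call an output *good* if it lies in $\rho^*$, and *bad* otherwise. Choose the small weight, and then rescale the first step, so that the good outputs of $[?]$ have total weight 1 and the bad ones have total weight at most $1/2$.

Now extend every block on both sides by $M$ forced copies of $\pi_0$. For a large constant $M$:

$(\dagger)$ *If one block output is good and another is bad, neither is a prefix or a suffix of the other.*

Indeed, with $w=out(\pi_0)$, they have the forms $w^M\rho^jw^M$ and $w^Mzw^M$, where $z\notin\rho^*$. Take $M|w|\ge|z\rho|$ for each of the finitely many $z$. A prefix relation would make $z\rho$ a prefix of $\rho\rho\cdots$, and primitivity would give $z\in\rho^*$. The argument for suffixes is symmetric.

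Let $X_0=\rho^k$ and $X_1$ be the outputs of $[0]$ and $[1]$. By $(\dagger)$, parsing a word into copies of $X_0$ and $X_1$ is deterministic in both directions.

The good outputs of $[?]$ define a distribution on exponents of $\rho$, with finite support of size at least two. Let $h$ be the greatest common divisor of the differences of these exponents, and let $Y_m$ be the sum of $m$ independent samples. The local limit theorem for lattice distributions [7] gives:

- $\Pr(Y_m=j)=O(m^{-1/2})$, uniformly in $j$;
- $\Pr(Y_m=j)=\Omega(m^{-1/2})$ for large $m$, uniformly over the $j$ that are congruent to $Y_m$ modulo $h$ and within $\sqrt m$ of its mean.

Let $\mu_m(u)$ be the weight with which $[?]^m$ writes $u$. Clearly $\mu_m(\rho^j)\ge\Pr(Y_m=j)$. The unwanted paths cannot do substantially better.

**Lemma 5:** $\max_u\mu_m(u)=O(m^{-1/2})$.

**Proof of Lemma 5:** Fix $u$, and index matrices by the positions $0,\dots,|u|$. For $i<j$, let $\mathbf G(i,j)$ be the weight with which $[?]$ writes $u_{i+1}\cdots u_j$ if this word is good. All other entries are 0. Define $\mathbf B$ likewise for bad words. Then $\mu_m(u)=(\mathbf G+\mathbf B)^m(0,|u|)$.

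By $(\dagger)$, no row or column is non-zero in both matrices. So all row sums and column sums of $\mathbf C=\mathbf G+2\mathbf B$, and of its powers, are at most 1. Every entry of $\mathbf G^{m'}$ is at most $\max_j\Pr(Y_{m'}=j)$. The same bound therefore holds for every entry of $\mathbf C^i\mathbf G^{m'}\mathbf C^{i'}$.

Expand $(\mathbf G+\mathbf B)^m$, and consider the terms with exactly $s<m$ factors $\mathbf B$. Fix $s+1$ disjoint intervals of $m'=\lfloor m/(s+1)\rfloor$ factors. In each term, one of these intervals contains only $\mathbf G$. Replacing $\mathbf B$ by $2\mathbf B$ multiplies the term by $2^s$. These terms thus contribute at most

$$2^{-s}(s+1)\cdot O\bigl(\sqrt{(s+1)/m}\bigr).$$

The term $\mathbf B^m$ contributes at most $2^{-m}$. Summing over $s$ proves the lemma. ▽

We next encode a graph $G$ on $\{1,\dots,g\}$ by a set of distances, following the idea used for circulant graphs in [3]. Put

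$$s_i=h\bigl(i+(3g^2+1)i^2+(3g^2+1)^2i^3\bigr),\qquad K=s_g,$$

$$\mathcal D=\{|s_i-s_j| : ij \text{ is an edge of } G\}.$$

A sum of three labels $s_i$ determines the first three power sums of their indices, and hence the multiset of indices.

**Lemma 6:** A set of integers whose positive differences all lie in $\mathcal D$ has at most $cl(G)$ elements.

**Proof of Lemma 6:** Translate the set so that it contains 0. Every other element is $s_i-s_j$ for an ordered edge $(i,j)$. For two such elements there is an ordered edge $(p,q)$ with

$$(s_i-s_j)-(s_{i'}-s_{j'})=s_p-s_q.$$

So $\{i,j',q\}=\{j,i',p\}$ as multisets. If $q=j$, then $i=i'$ and $p=j'$. Otherwise $q=i'$, and then $j=j'$ and $p=i$.

Thus any two of the ordered edges agree in one coordinate, and their other coordinates are adjacent. Distinct pairs that pairwise agree in a coordinate must all agree in the same one. Their common vertex and their other vertices form a clique as large as the set. ▽

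Put $m=(kK+h)^2$, and let $L$ be the greatest output length of $[?]^m$, so that $L\ge K$. Define a pattern $p_0\cdots p_{2L}$ as follows:

- $p_L=1$;
- $p_{L+i}=0$ for $i\in\{1,\dots,L\}\setminus\mathcal D$;
- every other symbol is $*$.

Consider the input

$$J=[?]^m\,[p_0][p_1]\cdots[p_{2L}]\,[?]^m.$$

Let $opt(J)$ be the greatest weight of an output of $J$, for paths from $A$ to $A$.

**Lemma 7:** For large $g$, $opt(J)=\Theta(cl(G)/m)$, with constants independent of $G$.

**Proof of Lemma 7:** *Lower bound.* Take a largest clique. Let the bit string $\xi_0\cdots\xi_{2L+K}$ have its ones exactly at the positions $L+s_i$, for $i$ in the clique. Let $j$ be the integer nearest the mean of $Y_m$ that is congruent to $Y_m$ modulo $h$. Put

$$y=\rho^jX_{\xi_0}\cdots X_{\xi_{2L+K}}\rho^j.$$

For each $i$ in the clique, $\xi_{s_i}\cdots\xi_{s_i+2L}$ matches the pattern and contains all the ones. What remains of $y$ on the two sides is $\rho^{j+ks_i}$ and $\rho^{j+k(K-s_i)}$. Both exponents lie in the required residue class and within $\sqrt m$ of the mean. Each $i$ therefore contributes $\Omega(1/m)$ to the weight of $y$.

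*Upper bound.* Fix any $y$. By Lemma 5, each decomposition of $y$ into outputs of the three parts of $J$ contributes $O(1/m)$. Since parsing is deterministic, a decomposition is determined by the position at which its middle part starts. That position is at most $L$.

From this position, parse until a position at least $L$ is first reached. Say this takes $r\le L$ words. Group the decompositions by the position reached, which gives at most $\max(|X_0|,|X_1|)$ groups.

Within a group, different decompositions have different values of $r$, because backward parsing is deterministic. Their forward parses are all prefixes of one bit string $\xi_0\xi_1\cdots$. The pattern forces $\xi_{L-r}=1$, and $\xi_{L-r+i}=0$ for $i\in\{1,\dots,L\}\setminus\mathcal D$.

If $r>r'$ both occur in the group, then $\xi_{L-r'}=1$ implies $r-r'\in\mathcal D$. By Lemma 6 the group has at most $cl(G)$ members. ▽

**Theorem 6:** If $H$ has a rich elastic state, there is a scheme $E$ following $H$, with the same non-terminals, such that $MaxPT(E)$ is **NP**-hard within $2^{n^{1-\epsilon}}$ for every $\epsilon>0$.

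**Proof of Theorem 6:** The four blocks, together with forced paths from $S$ to $A$ and from $A$ to $F$, use finitely many weight assignments. Lemma 1 gives $E$.

We amplify the gap by repetition, which requires a separator. Let $L'$ exceed the length of every output of $J$, and put $Z=X_0^{L'}X_1^{L'}$.

The word $Z$ has no period $p<L'$. Otherwise, the theorem of Fine and Wilf applied to $X_0^{L'}$ would give that factor, and hence all of $Z$, the period $p'=\gcd(p,|X_0|)$. Applied to $X_1^{L'}$, it would then give $Z$ the period $\gcd(p',|X_1|)$. So $X_0$ and $X_1$ would be powers of one word, contradicting $(\dagger)$.

Consequently, if $z\ne z'$ are outputs of $J$, neither of $zZ$ and $z'Z$ is a prefix of the other. Every output of

$$\bigl(J\,[0]^{L'}[1]^{L'}\bigr)^q$$

thus splits in only one way among the $q$ copies, and the optimal weight is $opt(J)^q$.

Add the forced paths at the two ends. The input has length $n\le qn_0$, where $n_0=g^{O(1)}$. For $0<\epsilon<1$, take $q=n_0^{\lceil1/\epsilon\rceil}$, so that $n^{1-\epsilon}\le q$. An estimate of the optimum within $2^{n^{1-\epsilon}}$ gives $opt(J)$ within a factor 2. By Lemma 7 it gives $cl(G)$ within a constant factor, which is **NP**-hard. ▽

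## 6 Deciding the Classification

**Proof of Theorem 1:** In case (d), the output of the best path has ratio $2^{O(n)}$, because there are $2^{O(n)}$ paths. The other entries of the table are Theorems 2 to 6. It remains to test the three properties of a state $A$.

*Richness.* If all cycles at $A$ have empty output, $A$ is not rich. Otherwise, find a shortest one with non-empty output, and let $\rho$ be the primitive root of that output. Then $A$ is rich exactly when some cycle at $A$ has output outside $\rho^*$. This is tested by a product with the deterministic automaton for $\rho^*$.

*Looseness.* By Lemmas 3 and 4, left-looseness is equivalent to drift. We therefore look for a cycle of non-zero cost in the relevant strongly connected components of the product graph. A component has no such cycle exactly when its costs are the differences of a potential on its vertices, which one traversal checks. Right-looseness is symmetric.

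*Elasticity.* Apply the same test to the component of $(A,A)$ in the product of two copies of the subdivided graph. ▽

A hard topology can carry easy schemes, so one might hope to classify the schemes themselves. The following construction rules this out.

Let $E_0$ be a scheme from Theorem 6. An instance of Post's correspondence problem consists of two morphisms $\varphi_1,\varphi_2$ on an alphabet $I$. It is undecidable whether some $z\in I^+$ has $\varphi_1(z)=\varphi_2(z)$ [16]. Using fresh alphabets, construct a weighted transducer with two branches:

- The first writes $\bot^n$ on every input of length $n$, with weight 1.
- The second reads inputs $z_1\diamond\cdots z_q\diamond x_0$ with $z_i\in I^+$. On each $z_i\diamond$ it writes $\varphi_1(z_i)\#$ or $\varphi_2(z_i)\#$, with weight 1 for each choice. It then runs $E_0$ on $x_0$.

Normalise it as in Lemma 1 to obtain a scheme $E$.

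**Theorem 7:** If the instance has no solution, $MaxPT(E)$ is solvable in linear time. Otherwise it is **NP**-hard within $2^{n^{1-\epsilon}}$ for every $\epsilon>0$. Hence, unless **P** = **NP**, it is undecidable whether a given scheme has $MaxPT(E)$ in **APX**.

**Proof of Theorem 7:** If there is no solution, an output of the second branch determines all the choices between $\varphi_1$ and $\varphi_2$. Its weight is at most 1, so $\bot^n$ is always optimal.

If $z$ is a solution, consider the input $(z\diamond)^qx_0$. The output $(\varphi_1(z)\#)^qy$ has weight $2^q\,pr_{E_0}(x_0,y)$. For a suitable $q=O(|x_0|)$, all non-zero weights of this form exceed 1. The optimum is then a known multiple of the optimum of $E_0$ on $x_0$, provided the latter is positive, as it is in the proof of Theorem 6. The input length has grown by only a constant factor. ▽

## 7 Conclusions

We have classified all transducer topologies by the approximability of the most probable translation. Assume **P** ≠ **NP**. The schemes following a topology all admit a constant ratio exactly when no state is both rich and floating, and they then all admit an FPTAS. They all admit a ratio $2^{n^{1-\epsilon}}$, for some $\epsilon>0$, exactly when no state is both rich and elastic, and they then all admit a polynomial ratio. Both conditions can be checked before any probability is learnt.

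Two questions remain. In case (c), our upper and lower exponents do not match; can the best exponent be computed from the topology? Also, the hard schemes of cases (b) and (c) use additional non-terminals. In case (b) this cannot be avoided, since a one-non-terminal scheme for the second topology of Table 1 has at most one path per output. We do not know whether it can always be avoided in case (c).
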